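# Node-disjoint routing with shared resilient arcs: an O\*(1.82^k) algorithm and NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

When a lower network layer already protects some arcs, a working path and its backup path may both use them. Gomes and Żotkiewicz asked for a cheapest pair of loopless $s$–$t$ paths, in a digraph with positive costs, that meet only at $s$, at $t$, and along shared resilient arcs, each shared arc being paid for once. Their exact algorithms have the worst-case bound $O^*(4^{(\Delta-3)k})$, where $k$ is the number of end nodes of resilient arcs, $\Delta$ is the maximum degree, and $O^*$ hides polynomial factors.

We solve the problem deterministically in time $O^*(1.82^k)$ with exponential space, and in time $O^*(3^k)$ with polynomial space, whatever the degrees. We also prove that deciding feasibility is NP-complete, already in digraphs of maximum degree 4 and in symmetric networks with at most 5 neighbours per node. Under the Exponential Time Hypothesis, time $O^*(2^{o(k)})$ is impossible.

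*Keywords:* diverse routing, resilient arcs, disjoint paths, parameterized algorithms

## 1. Introduction and motivation

A link of an upper network layer is often carried by a protected connection in the layer below. Such a link is called *resilient*, and routing a backup path around it wastes capacity. It is therefore reasonable to let a working path and its backup share resilient arcs, together with the end nodes of those arcs, and to keep the paths node-disjoint elsewhere.

Gomes and Żotkiewicz [1] formalized this as the Shortest Node-Disjoint Pair of Paths Sharing Resilient Arcs problem (SNDP²SRA). Their main theorem [1, Theorem 2] shows that a branching procedure solves it exactly. They bound the running time of this procedure, and of a refinement, by $O^*(4^{(\Delta-3)k})$ [1, Section 6.2]. Here $k$ counts the end nodes of resilient arcs other than the terminals, and $\Delta$ is the maximum degree. The exponential factor is $4^k$ for $\Delta=4$ and $64^k$ for $\Delta=6$, and it is not bounded by any function of $k$ alone. Whether exponential time is needed is not settled in [1].

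We prove the following.

1. In every digraph with positive arc costs, SNDP²SRA can be solved deterministically in time $O^*(1.82^k)$ using exponential space (Theorem 2). This is less than the time needed to list the subsets of the $k$ nodes.
2. With polynomial space, time $O^*(3^k)$ suffices (Theorem 1). This already improves the bound of [1] for every $\Delta\ge4$.
3. Deciding feasibility is NP-complete, even for bounded degree. Under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(k)$ (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 introduces an exact relaxation of the problem. Section 5 develops the subroutines, and Section 6 presents the two algorithms. The lower bounds are in Section 7, and Section 8 concludes.

## 2. Literature review

Without resilient arcs, a cheapest node-disjoint pair is found in polynomial time by Suurballe's algorithm [2]. If resilient arcs may be shared and nodes never fail, the problem is also polynomial. Żotkiewicz, Ben-Ameur and Pióro [3] solve it by concatenating resilient arcs and disjoint path pairs. This decomposition underlies both [1] and the present paper.

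Variants with several arc failures are studied by Adjiashvili et al. [4] and by Bentert et al. [5]. One algorithm in [5] enumerates all subsets of the safe arcs. The exponent of such an enumeration is the number of resilient arcs, which can be smaller than $k$ but can also be quadratic in $k$. These models do not tie the sharing of a node to the sharing of an incident arc. For SNDP²SRA itself we know of no hardness result, and of no published bound better than that of [1].

Our faster algorithm draws on representative sets, where biased covering families were used by Fomin et al. [6]. Its closest technical ancestor is Nederlof's dynamic representative set [7], which solves weighted $k$-Path in time $O^*(2^{k+o(k)})$. The block-by-block max–min update of Section 5.3, and its analysis by two one-sided invariants, are adapted from [7]. We need a three-valued compatibility relation in place of set disjointness, so we give full proofs. The new ingredients that bring the base below 2 are the relaxation of Section 4 and the processing order of Section 6.2.

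The reduction in Section 7 follows the pattern of those for paths avoiding forbidden pairs [8] and for a directed path disjoint from an undirected one [9].

## 3. Problem formulation

We use the following notation.

- $G=(\mathcal V,\mathcal A)$ is a digraph without loops or parallel arcs, with terminals $s\ne t$.
- $\mathcal S\subseteq\mathcal A$ is the set of resilient arcs. The other arcs are *unreliable*.
- $c_a>0$ is the rational cost of arc $a$.
- $\mathcal K$ is the set of end nodes of resilient arcs other than $s$ and $t$. Its elements are called *special*, and $k=|\mathcal K|$.

All paths are simple. A pair $(p,q)$ of $s$–$t$ paths is *admissible* if every common arc is resilient and every common node other than $s,t$ is an end of a common arc. Its cost is $\sum_{a\in p\cup q}c_a$. SNDP²SRA asks for an admissible pair of minimum cost, denoted OPT, or for the answer that none exists.

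We assume that **different arc sets have different costs**. To ensure this, replace the cost $c_a$ of the $i$-th arc by the pair $(c_a,2^i)$, add pairs componentwise, and compare them lexicographically. The overhead is polynomial, and an optimum for the new costs is an optimum for the old ones.

## 4. An exact relaxation

A *bubble* from $u$ to $v\ne u$ consists of two different $u$–$v$ paths, its *branches*, with no common node besides $u$ and $v$. Its other nodes are *interior*. A *segment* is a bubble or a single resilient arc.

A *chain* is a sequence $R=(Z_1,\dots,Z_h)$ in which $Z_i$ is a segment from $v_{i-1}$ to $v_i$, with $v_0=s$ and $v_h=t$. The nodes $v_i$ are its *joints*, and those with $0<i<h$ are *inner*. Segments may overlap and joints may repeat. The cost of a chain is the sum of the costs of its segments.

A chain is *simple* if its joints are distinct, no interior node of a bubble lies on another segment, and no two bubbles are consecutive. A simple chain gives an admissible pair of the same cost: both paths use every arc segment, and they take different branches in every bubble.

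Simplicity can be replaced by a weaker condition. The inner joint with index $i$ is

- *left-guarded* if no bubble among $Z_1,\dots,Z_i$ has an arc entering $v_i$;
- *right-guarded* if no bubble among $Z_{i+1},\dots,Z_h$ has an arc leaving $v_i$.

A chain is *guarded* if every inner joint is left-guarded or right-guarded. Every simple chain is guarded.

**Example.** Let $G$ consist of a bubble from $s$ to $v$, resilient arcs $(v,x)$ and $(x,v)$, and a bubble from $v$ to $t$. The bubbles are unreliable, meet only in $v$, and avoid $x$. These four segments form a chain without consecutive bubbles, yet no admissible pair exists. Neither occurrence of $v$ is guarded.

In a subgraph $H$ containing an $s$–$t$ path, a *cut arc* is an arc lying on all $s$–$t$ paths of $H$. A *cut node* is a node other than $s,t$ with the same property. Call $H$ *good* if every cut arc is resilient and every cut node is an end of a cut arc.

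**Lemma 1.** *The union of an admissible pair is good. Every good subgraph contains a simple chain, which can be found in polynomial time.*

PROOF. Let $H=p\cup q$ for an admissible pair. A cut arc is common to $p$ and $q$, hence resilient. A cut node $v$ is common, hence an end of a common arc. That arc is the only arc of $H$ entering $v$, or the only one leaving $v$, so it is a cut arc.

Now let $H$ be good. Give capacity 2 to cut arcs and cut nodes, and capacity 1 to all other arcs and non-terminal nodes. Every $s$–$t$ cut then has capacity at least 2. An integral flow of value 2 yields paths $p,q$ whose common arcs and non-terminal nodes are exactly the cut arcs and cut nodes.

The two paths visit the cut nodes in the same order. Otherwise some $x$ precedes $y$ on $p$ and follows it on $q$, and then $p$ up to $x$, continued along $q$, avoids $y$. Splitting the paths at their common nodes therefore gives a chain of cut arcs and bubbles that meet only at consecutive joints. No two bubbles are consecutive, because every cut node is an end of a cut arc. ∎

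**Lemma 2.** *The arc set of a guarded chain contains a simple chain.*

PROOF. Among the guarded chains within the given arc set, take one, $R$, with the fewest segments.

*Step 1: the joints of $R$ are distinct.* Suppose $v_i=v_j$ with $i<j$, and delete $Z_{i+1},\dots,Z_j$. The merged joint, if it is inner, inherits the guard of joint $i$. All other remaining joints keep their guards. This contradicts minimality.

*Step 2: no joint is interior to a bubble.* Suppose some joint is interior to a branch $P$ of a bubble $Z_j$. Reversing all arcs and exchanging $s$ and $t$ exchanges left and right, so we may assume that this joint has index less than $j$. Among the joints of index less than $j$ interior to $P$, let $v_i$ be the closest to $v_j$ along $P$. Let $P'$ be the part of $P$ from $v_i$ to $v_j$. Then $i\le j-2$. Since $Z_j$ has an arc leaving $v_i$, either $i=0$ or joint $i$ is left-guarded.

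Let $H'$ be the union of $Z_{i+1},\dots,Z_j$. The path $P'$ avoids $v_{i+1},\dots,v_{j-1}$. Hence it also avoids the arc segments among $Z_{i+1},\dots,Z_{j-1}$, whose heads are among these nodes. Any other single arc, or single node other than $v_i,v_j$, is avoided by following $Z_{i+1},\dots,Z_j$ with a suitable branch in each bubble. By Menger's theorem, $H'$ contains a bubble $Z$ from $v_i$ to $v_j$.

Replace $Z_{i+1},\dots,Z_j$ by $Z$. Joint $i$, if inner, stays left-guarded. Joint $j$, if inner, was right-guarded because $Z_j$ enters it, and it stays so. By Step 1, no other remaining joint is an end of a removed arc segment. So every arc of $Z$ incident with such a joint already belonged to a bubble on the same side of it, and its guard survives. The new chain is guarded and has fewer segments, a contradiction.

*Step 3: the union $H$ of $R$ is good.* An arc that is not an arc segment, or a node that is not a joint, can be avoided by a choice of branches. So every cut arc is resilient, and every cut node is an inner joint $v_i$. By Steps 1 and 2, $v_i$ lies only on $Z_i$ and $Z_{i+1}$. As it is guarded, one of these is an arc segment. That arc is the only arc of $H$ entering $v_i$, or the only one leaving it, so it is a cut arc. Lemma 1 completes the proof. ∎

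By the two lemmas, an instance is feasible exactly when it has a guarded chain, and then

$$\mathrm{OPT}=\min\{c(R): R\text{ simple}\}=\min\{c(R): R\text{ guarded}\}.\tag{1}$$

Since costs are positive, a guarded chain of cost OPT has exactly the arcs of an optimal simple chain. Lemma 1 then extracts an optimal pair in polynomial time. It is thus enough to find a cheapest guarded chain.

For a feasible instance, $R^\star=(Z_1,\dots,Z_h)$ will denote an optimal simple chain.

## 5. Supporting algorithms

### 5.1. Cheapest bubbles

For $U\subseteq\mathcal K$, let $\mathrm{Best}(u,v,U)$ be the cheapest bubble from $u$ to $v$ whose special interior nodes all lie in $U$, if there is one. It is computed by deleting the special nodes outside $U\cup\{u,v\}$ and running Suurballe's algorithm [2].

**Lemma 3.** *Let $Z_i$ be a bubble of $R^\star$, and let $U\subseteq\mathcal K$ contain its special interior nodes. Suppose that every joint of $R^\star$ in $U$ is left-guarded and has index less than $i$. Then $\mathrm{Best}(v_{i-1},v_i,U)=Z_i$.*

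PROOF. Let $Z=\mathrm{Best}(v_{i-1},v_i,U)$, so that $c(Z)\le c(Z_i)$. Replace $Z_i$ by $Z$ in $R^\star$. An inner joint that is not interior to $Z$ keeps its guard. An inner joint that is interior to $Z$ lies in $U$, so it has a left guard that does not involve position $i$. The new chain is guarded, and (1) gives $c(Z)\ge c(Z_i)$. Equal costs imply equal arc sets. ∎

### 5.2. Covering families

Assume $k\ge1$ and put $b=\lceil\sqrt k\,\rceil$. Partition $\mathcal K$ into at most $b$ *blocks* $\mathcal K_j$, each of size at most $b$.

Let $\lambda$ be the root greater than 1 of $\lambda^4=\lambda+1$. Since $1.22^4<2.22$, we have $\lambda>1.22$, and so

$$\lambda^3=1+1/\lambda<1.8197.$$

All vectors below have entries in $\{0,1,2\}$ and are compared pointwise. A *profile* is a tuple $\pi=(\alpha_1,\alpha_2,\beta_1,\beta_2)$ of nonnegative integers. Its *weight* is

$$w(\pi)=3(\alpha_1+\beta_1)+\min\{7\alpha_2+4\beta_2,\;4\alpha_2+7\beta_2\}.\tag{2}$$

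The *exact profile* of a pair of vectors $(X,Y)$ lists the numbers of ones and twos in $X$, followed by the numbers of ones and twos in $Y$. The pair *fits* $\pi$ if $X+Y\le2$ and its exact profile is componentwise at most $\pi$. A vector $\ell$ *covers* the pair if $X\le\ell\le2-Y$.

**Lemma 4.** *For each block $\mathcal K_j$ and each $\pi\in\{0,\dots,b\}^4$, one can construct in time $2^{O(b)}$ a family $\mathcal L_j(\pi)$ of at most $3b\lambda^{w(\pi)}$ vectors on $\mathcal K_j$ such that every pair on $\mathcal K_j$ fitting $\pi$ is covered by a member of the family.*

PROOF. Assume $\alpha_2\le\beta_2$. The other case follows by exchanging $X$ with $Y$ and $\ell$ with $2-\ell$.

Choose the entries of $\ell$ independently, equal to $0,1,2$ with probabilities $\lambda^{-4},\lambda^{-6},\lambda^{-7}$. These sum to 1, because $\lambda^{-6}+\lambda^{-7}=\lambda^{-3}$ and $\lambda^{-3}+\lambda^{-4}=1$. The probability that $X(v)\le\ell(v)\le2-Y(v)$ is as follows.

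| $(X(v),Y(v))$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(2,0)$ | $(0,2)$ |
|---|---|---|---|---|---|---|
| probability | $1$ | $\lambda^{-3}$ | $\ge\lambda^{-3}$ | $\lambda^{-6}$ | $\lambda^{-7}$ | $\lambda^{-4}$ |

Each fitting pair is therefore covered with probability at least $\lambda^{-w(\pi)}$. So for any set of fitting pairs, some vector covers at least this fraction of the set.

Repeatedly select, by exhaustive search, a vector covering the most uncovered fitting pairs. There are at most $6^b<e^{2b}$ such pairs, so none remains after $\lceil2b\lambda^{w(\pi)}\rceil$ selections. ∎

### 5.3. Table computation

A *status* is a vector $X$ on $\mathcal K$. An *action* $(v,d,m)$ has a node $v\in\mathcal K$, a *test* $d\in\{0,1,2\}$ and a *mark* $m\in\{0,1,2\}$. It is *legal* at $X$ if $X(v)+d\le2$, and it replaces $X(v)$ by $\max\{X(v),m\}$. An action with $d=m=0$ is *void*. In Section 6.2, status 1 will mean "used inside a bubble" and status 2 will mean "locked".

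A *program* has two parts.

- An acyclic digraph $\Gamma$ with a start node $\gamma_0$ of in-degree zero. Its arcs are called *moves*, and each has a cost and an action.
- A finite set of *openings*, each with a cost and an initial status. An oracle returns, for a given vector $\ell$, a cheapest opening with status at most $\ell$.

A *run to $\gamma$* is an opening followed by a $\gamma_0$–$\gamma$ path whose actions are legal when applied in order. Its cost is the total cost of the opening and the moves.

Consider a run $\rho$ and a vector $Y^\star$ on $\mathcal K$. For a node $\gamma$ on $\rho$, let $X_\gamma$ be the status at $\gamma$. Let $Y_\gamma(v)$ be the maximum of $Y^\star(v)$ and the tests that $\rho$ applies to $v$ after $\gamma$. The pair $(\rho,Y^\star)$ is *light* if:

- **(L1)** each special node occurs at most once in total among the support of the initial status, the non-void actions of $\rho$, and the support of $Y^\star$;
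- **(L2)** for every $\gamma$ on $\rho$, the exact profile of $(X_\gamma,Y_\gamma)$ has weight at most $3k+6$.

A *state* $\sigma$ has one component $\sigma_j=(\pi_j,\ell_j)$ for each block, where $\pi_j\in\{0,\dots,b\}^4$, $\ell_j\in\mathcal L_j(\pi_j)$, and $\sum_jw(\pi_j)\le3k+6$. Together the $\ell_j$ form a vector $\ell_\sigma$ on $\mathcal K$. By Lemma 4, the number of states is at most

$$\big(3b(b+1)^4\big)^b\lambda^{3k+6}=\lambda^{3k}2^{o(k)}.\tag{3}$$

The component $\sigma_j$ *admits* a vector $Y$ on $\mathcal K_j$ if $Y\le2-\ell_j$ and $Y$ has at most $\beta_1$ ones and $\beta_2$ twos, with $\beta_1,\beta_2$ taken from $\pi_j$. The zero vector is always admitted. A state admits a vector on $\mathcal K$ if each component admits the corresponding restriction. We write $Y^{v,d}$ for $Y$ with $Y(v)$ replaced by $\max\{Y(v),d\}$.

We now define a table $D$. Let $D_{\gamma_0}[\sigma]$ be the cost of the opening returned for $\ell_\sigma$, or $\infty$ if there is none. For the other nodes $\gamma'$, in topological order, let

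$$D_{\gamma'}[\sigma']=\min_{e}\Big(c(e)+\max_{Y}\ \min_{\sigma}\ D_\gamma[\sigma]\Big).\tag{4}$$

An empty minimum is $\infty$, and the ranges are as follows.

- The move $e=(\gamma,\gamma')$ has an action $(v,d,m)$ with $m\le\ell_{\sigma'}(v)$. Let $\mathcal K_j$ be the block of $v$.
- $Y$ is a vector on $\mathcal K_j$ admitted by $\sigma'_j$.
- $\sigma$ is a state that agrees with $\sigma'$ outside block $j$ and whose component $\sigma_j$ admits $Y^{v,d}$.

For a fixed move and a fixed $\sigma'$, there are $2^{O(b)}$ choices of $Y$ and $\sigma$. The table therefore takes one oracle call per state, and a further $\lambda^{3k}2^{o(k)}|\Gamma|^{O(1)}$ operations.

**Lemma 5.** *If $\sigma$ admits $Y$ and $D_\gamma[\sigma]<\infty$, then some run to $\gamma$ has cost at most $D_\gamma[\sigma]$ and final status $X$ with $X+Y\le2$. Such a run can be traced back from the table.*

PROOF. We use induction along $\Gamma$. At $\gamma_0$, the opening has status at most $\ell_\sigma\le2-Y$.

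For another node $\gamma'$, let $\sigma'$ admit $Y$, and take a move $e=(\gamma,\gamma')$ attaining (4). The restriction of $Y$ to $\mathcal K_j$ occurs in the maximum. Hence some state $\sigma$ admits $Y^{v,d}$ and satisfies $c(e)+D_\gamma[\sigma]\le D_{\gamma'}[\sigma']$.

By induction, a run to $\gamma$ of cost at most $D_\gamma[\sigma]$ has final status $X$ with $X+Y^{v,d}\le2$. So the action of $e$ is legal. Since $m\le\ell_{\sigma'}(v)\le2-Y(v)$, the resulting status $X'$ satisfies $X'+Y\le2$. ∎

**Lemma 6.** *Let $(\rho,Y^\star)$ be light, where $\rho$ ends at $\gamma^\star$ with status $X^\star$. Then some state $\sigma$ admits $Y^\star$ and satisfies $\ell_\sigma\ge X^\star$ and $D_{\gamma^\star}[\sigma]\le c(\rho)$.*

PROOF. Call a state $\sigma$ *correct at $\gamma$* if $\ell_\sigma\ge X_\gamma$ and each $\pi_j$ is the exact profile of $(X_\gamma,Y_\gamma)$ on $\mathcal K_j$. These profiles have total weight at most $3k+6$, by (L2) and because a sum of minima is at most the minimum of the sums.

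We show that, for each $\gamma$ on $\rho$ and *every* state $\sigma$ correct at $\gamma$, the value $D_\gamma[\sigma]$ is at most the cost of $\rho$ up to $\gamma$. At $\gamma_0$ this holds by the definition of the oracle.

Let $e=(\gamma,\gamma')$ be a move of $\rho$ with action $(v,d,m)$, let $v\in\mathcal K_j$, and let $\sigma'$ be correct at $\gamma'$. Then $m\le X_{\gamma'}(v)\le\ell_{\sigma'}(v)$, so $e$ occurs in (4).

Take any $Y$ admitted by $\sigma'_j$. On $\mathcal K_j$ we have $X_\gamma\le X_{\gamma'}\le\ell_{\sigma'}\le2-Y$. Legality gives $X_\gamma(v)+d\le2$, so $X_\gamma+Y^{v,d}\le2$ on $\mathcal K_j$.

If $d=0$, then $Y_\gamma=Y_{\gamma'}$ and $Y^{v,d}=Y$. If $d>0$, then by (L1) $Y_\gamma$ arises from $Y_{\gamma'}$ by changing the entry at $v$ from 0 to $d$. Passing from $Y$ to $Y^{v,d}$ adds at most one entry equal to $d$ and adds no other nonzero entry. In both cases, $(X_\gamma,Y^{v,d})$ on $\mathcal K_j$ fits the exact profile $\pi$ of $(X_\gamma,Y_\gamma)$ on $\mathcal K_j$.

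By Lemma 4, some $\ell\in\mathcal L_j(\pi)$ covers this pair. Replacing $\sigma'_j$ by $(\pi,\ell)$ gives a state that is correct at $\gamma$ and occurs in the inner minimum of (4). As $Y$ was arbitrary, the induction step follows.

Finally, $X^\star+Y^\star\le2$ by (L1). Covering this pair in each block gives a state that is correct at $\gamma^\star$ and admits $Y^\star$. ∎

## 6. Algorithms solving SNDP²SRA

### 6.1. Simple approach

The first algorithm fixes the guards in advance.

**Algorithm 1** (fixed guards)

*Require:* an instance of SNDP²SRA.
*Ensure:* an optimal pair, or a report of infeasibility.

1. For each ordered pair $(L,L')$ of disjoint subsets of $\mathcal K$:
   - Form $G'$ from $G$ by deleting all arcs with head in $L$ or tail in $L'$.
   - Build an auxiliary multidigraph on $\{s,t\}\cup L\cup L'$. Its arcs are the resilient arcs of $G$ between these nodes and, for each ordered pair of them, a cheapest bubble in $G'$ if one exists.
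   - Record a shortest $s$–$t$ path of this multidigraph, if any, as a chain.
2. Return the pair extracted from the cheapest recorded chain. If there is none, report infeasibility.

**Theorem 1.** *Algorithm 1 solves SNDP²SRA in digraphs with positive costs in time $O^*(3^k)$ and polynomial space.*

PROOF. In a recorded chain, joints in $L$ are left-guarded and joints in $L'$ are right-guarded. So every recorded chain is guarded.

If the instance is feasible, put the inner joint $v_i$ of $R^\star$ into $L$ when $Z_i$ is an arc, and into $L'$ otherwise. All bubbles of $R^\star$ then lie in $G'$, so this choice records a chain of cost at most OPT. Correctness follows from (1). There are $3^k$ choices, each taking polynomial time, and only the cheapest chain needs to be stored. ∎

### 6.2. Efficient approach

Call a bubble *large* if it has more than $b$ special interior nodes, and *small* otherwise. Candidates for the small bubbles of $R^\star$ can be listed in subexponential time. There may be exponentially many candidates for the large ones, but $R^\star$ has at most $b$ large bubbles, so we can guess their positions and ends. We then choose those in the first half of the chain before everything else, and those in the second half after everything else.

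**Catalogue and plans.** The *catalogue* contains all resilient arcs, and all bubbles $\mathrm{Best}(u,v,U)$ with $u,v\in\mathcal K\cup\{s,t\}$ and $|U|\le b$. It contains every small bubble of $R^\star$: apply Lemma 3 with $U$ equal to the set of special interior nodes of that bubble.

A *plan* consists of a length $h\in\{1,\dots,k+1\}$ and at most $b$ *reserved* positions in $\{1,\dots,h\}$. Each reserved position comes with an ordered pair of distinct ends from $\mathcal K\cup\{s,t\}$. Put $\theta=\lfloor(h-1)/2\rfloor$. A position or joint with index $i$ is *early* if $i\le\theta$, and *late* otherwise.

The size of the catalogue and the number of plans are both $(k+2)^{O(b)}=2^{o(k)}$.

**Openings and closings.** Fix a plan. An opening chooses a bubble with the prescribed ends for each early reserved position. Its cost is the sum of their costs, and its status is the 0/1 indicator vector of their special interior nodes. Given $\ell$, the oracle calls Best for each of these positions with $U=\{v:\ell(v)\ge1\}$.

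A *closing* makes the same kind of choice for the late reserved positions. Its indicator vector is called its *demand*.

**The digraph $\Gamma$.** The *candidates* for an unreserved position are the members of the catalogue. The only candidate for a reserved position is a placeholder of cost 0. It counts as a bubble with the prescribed ends and no interior nodes.

The digraph $\Gamma$ has nodes $\gamma_0$, $\gamma_\infty$, and $[i,Z]$ for each candidate $Z$ for position $i$. They are joined by internally disjoint directed paths, called *connections*:

- from $\gamma_0$ to $[1,Z']$, if $Z'$ starts at $s$;
- from $[i,Z]$ to $[i+1,Z']$, if $Z$ ends at a special node $v$ where $Z'$ starts, and $Z,Z'$ are not both bubbles;
- from $[h,Z]$ to $\gamma_\infty$, if $Z$ ends at $t$.

A connection of the third kind is a single void move of cost 0. A connection of the first two kinds starts with a move of cost $c(Z')$. It continues with one move of cost 0 and action $(u,1,1)$ for each special interior node $u$ of $Z'$.

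In the first kind, the starting move is void. In the second kind, it carries the *joint action* $(v,d,m)$, with $(d,m)$ given by the following table.

| Type of joint | $Z$ | $Z'$ | $i$ early | $i$ late |
|---|---|---|---|---|
| merge | bubble | arc | $(2,2)$ | $(0,2)$ |
| through | arc | arc | $(2,0)$ | $(0,2)$ |
| split | arc | bubble | $(2,0)$ | $(2,2)$ |

The size of $\Gamma$ is $2^{o(k)}$. A run to $\gamma_\infty$ together with a closing *spells* a chain, obtained by filling the placeholders with the chosen bubbles. The cost of this chain is the cost of the run plus the cost of the closing.

**Lemma 7.** *If a run to $\gamma_\infty$ has final status $X$, a closing has demand $Y$, and $X+Y\le2$, then they spell a guarded chain.*

PROOF. Let $v=v_i$ be an inner joint, so that $v$ is special. A bubble can enter $v$ only if $v$ is interior to it or is the merge joint at its end. It can leave $v$ only if $v$ is interior to it or is the split joint at its start. Recall that statuses never decrease.

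*Suppose joint $i$ is a split, or an early through joint.* Its test is 2, so $v$ has status 0 when the joint is reached. Hence $v$ is not an earlier merge joint. It is also not interior to a bubble of the opening, or to a catalogue bubble at a position at most $i$. A bubble of the closing can have position at most $i$ only if $i$ is late. In that case the joint is a late split, its mark is 2, and so $Y(v)=0$. Thus joint $i$ is left-guarded.

*Suppose joint $i$ is a merge, or a late through joint.* Its mark is 2, so no later action applies a positive test to $v$, and $Y(v)=0$. Hence $v$ is not a later split joint. It is also not interior to a later catalogue bubble, or to a bubble of the closing. A bubble of the opening can have position greater than $i$ only if $i$ is early. In that case the joint is an early merge, and its test 2 shows that $v$ is not interior to such a bubble. Thus joint $i$ is right-guarded. ∎

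**Lemma 8.** *If the instance is feasible, then for some plan $R^\star$ is spelled by a run $\rho$ and a closing with demand $Y^\star$ such that $(\rho,Y^\star)$ is light.*

PROOF. Let $R^\star$ have $J=h-1$ inner joints and $\nu$ special interior nodes. Every inner joint is special and $R^\star$ is simple, so $J+\nu\le k$.

Reserve the positions of the large bubbles of $R^\star$, with their ends. Use these bubbles in the opening and the closing, and follow the segments of $R^\star$ through $\Gamma$. Simplicity gives (L1). In particular, every non-void action meets status 0 and is legal.

For (L2), consider a node $\gamma$ of the run at which $i$ joint actions have been performed. Let $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ be the exact profile of $(X_\gamma,Y_\gamma)$. Ones come only from interior nodes, each of which contributes to exactly one of the two vectors. Hence $\alpha_1+\beta_1=\nu$.

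Twos come only from joints. Merges and splits alternate along the chain, so any $r$ consecutive inner joints include at most $(r+1)/2$ of either type.

If $i\le\theta$, then $\alpha_2$ counts the merges already passed, and $\beta_2$ counts the remaining early joints and the late splits. Since $2\theta\le J$,

$$7\alpha_2+4\beta_2\le7\cdot\frac{i+1}{2}+4\Big(\theta-i+\frac{J-\theta+1}{2}\Big)=2J+2\theta-\frac i2+\frac{11}2\le3J+\frac{11}2.$$

If $i>\theta$, then $\alpha_2$ counts the early merges and the late joints already passed, and $\beta_2$ counts the remaining splits. Since $i\le J$ and $2\theta\ge J-1$,

$$4\alpha_2+7\beta_2\le4\Big(\frac{\theta+1}{2}+i-\theta\Big)+7\cdot\frac{J-i+1}{2}=\frac{7J+i}{2}-2\theta+\frac{11}2\le3J+\frac{13}2.$$

The weight (2) is an integer, so it is at most $3\nu+3J+6\le3k+6$. ∎

**Algorithm 2** (dynamic guards)

*Require:* an instance of SNDP²SRA.
*Ensure:* an optimal pair, or a report of infeasibility.

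1. If $k=0$, return the result of Algorithm 1. Otherwise construct the catalogue and the covering families.
2. For each plan, build its program and compute the table (4). Then, for each state $\sigma$ with $D_{\gamma_\infty}[\sigma]<\infty$:
   - Form a closing by calling Best with $U=\{v:\ell_\sigma(v)\le1\}$ for each late reserved position.
   - If all these bubbles exist and $\sigma$ admits the demand, record $D_{\gamma_\infty}[\sigma]$ plus the cost of the closing.
3. If nothing was recorded, report infeasibility. Otherwise trace back a run for the smallest record by Lemma 5, and return the pair extracted from the spelled chain.

**Theorem 2.** *Algorithm 2 solves SNDP²SRA deterministically in every digraph with positive arc costs. Its time and space are $O^*(\lambda^{3k}2^{o(k)})$, and hence $O^*(1.82^k)$.*

PROOF. By Lemmas 5 and 7, every record comes with a guarded chain whose cost is at most the recorded value. So nothing is recorded for an infeasible instance. For a feasible instance, every record is at least OPT by (1).

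Let the instance be feasible, and take the plan, run $\rho$ and demand $Y^\star$ of Lemma 8. Let $X^\star$ be the final status of $\rho$. Lemma 6 gives a state $\sigma$ that admits $Y^\star$ and satisfies

$$X^\star\le\ell_\sigma\le2-Y^\star,\qquad D_{\gamma_\infty}[\sigma]\le c(\rho).$$

We must check that the closing computed for $\sigma$ passes the test in step 2. The set $U=\{v:\ell_\sigma(v)\le1\}$ contains the special interior nodes of the late large bubbles of $R^\star$. A joint of $R^\star$ in $U$ does not have mark 2, so it is an early split or an early through joint. It is therefore left-guarded, and its index is smaller than every late position.

By Lemma 3, the computed closing consists of exactly the late large bubbles of $R^\star$. Its demand is $Y^\star$, which $\sigma$ admits. So a value at most $c(R^\star)=\mathrm{OPT}$ is recorded, and step 3 obtains a guarded chain of cost OPT.

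There are $2^{o(k)}$ plans, and each digraph $\Gamma$ has size $2^{o(k)}$. By (3), each table and its closings take $\lambda^{3k}2^{o(k)}$ operations and calls of Best. Since $\lambda^3<1.8197$, the total is $O^*(1.82^k)$. ∎

## 7. Lower bounds

The *degree* of a node in a digraph is the sum of its in-degree and out-degree. A network is *symmetric* if every arc has a reverse arc with the same cost and resilience. Such networks model undirected topologies, like those used in the experiments of [1].

We use two known facts. Under ETH, 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ [10]. A 3-SAT formula can be converted in polynomial time, with linear growth, into an equisatisfiable formula with at most three literals per clause and at most three occurrences per variable [11].

**Theorem 3.** *Deciding whether an admissible pair exists is NP-complete in digraphs of maximum degree 4, and in symmetric networks in which every node has at most 5 neighbours. Under ETH, neither case can be decided in time $O^*(2^{o(k)})$.*

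PROOF. Membership in NP is clear. Take a formula of the restricted kind above, with $M$ clauses. A *conflict* is a pair consisting of a positive and a negative occurrence of the same variable. Number the conflicts $1,\dots,r$. There are at most two per variable, so $r=O(M)$.

*Construction.* All costs are 1. A *link* from $x$ to $y$ consists of two new nodes $z,z'$, a resilient arc $(x,z)$, and unreliable arcs $(z,y)$, $(z,z')$, $(z',y)$.

Put $g_0=s$. For each conflict $i$, create nodes $f_i,g_i$ and a link from $g_{i-1}$ to $f_i$. For each of its two occurrences $o$, create nodes $x_{i,o},y_{i,o}$ and three links

$$f_i\to x_{i,o}\to y_{i,o}\to g_i.$$

The middle link, with its ends, is the *gate* $(i,o)$. Add a node $u$, a resilient arc $(g_r,u)$, and an unreliable arc $(u,t)$.

All remaining arcs are unreliable. For each clause $j$, create nodes $e_j,e'_j$. Add the arcs $(u,e_1)$ and $(e'_M,t)$, and the arcs $(e'_j,e_{j+1})$ for $j<M$. For each occurrence $o$ in clause $j$, build a *lane* from $e_j$ to $e'_j$. The lane first visits a new private node, and then passes through all gates $(i,o)$ of this occurrence, one after another. It enters each gate by a new arc into $x_{i,o}$ and leaves it by a new arc out of $y_{i,o}$.

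The nodes $g_1,\dots,g_r$ have degree 5, and all other nodes have degree at most 4. We derive two instances.

- The symmetric instance is obtained by adding all reverse arcs.
- The directed instance is obtained as follows. For each $i$, take the two links ending at $g_i$, identify their nodes $z$, identify their nodes $z'$, and merge parallel arcs. The merged $z$ has degree 4 and $g_i$ has degree 3.

The following argument applies to both instances.

*A satisfying assignment gives an admissible pair.* In each conflict, select the gate of the false occurrence. Let both paths follow the links from $s$ to $g_r$ through the selected gates. In each link they share the resilient arc and then take different branches. They also share $(g_r,u)$.

From $u$, one path takes $(u,t)$. The other follows the lane of a true occurrence in each clause, and so meets no selected gate. Every common node other than $s,t$ is an end of a common resilient arc, and no unreliable arc is shared.

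*An admissible pair gives a satisfying assignment.* Suppose both paths are at $s$, or have reached the end of a link by its two different unreliable arcs. They must then leave by a common resilient arc. At $s$ there is no other arc, and elsewhere this is forced by admissibility.

That arc is $(g_r,u)$ or the first arc $(x,z)$ of a link. In the latter case, the paths can neither return to $x$ nor share an unreliable arc. So they reach the end of this link by different arcs. By induction, both paths visit all nodes $f_i,g_i$, pass through the same gate in each conflict, and then reach $u$. Call these gates *selected*.

At $u$ the paths must separate, so one of them, $q$, continues to $e_1$. Being simple, $q$ now avoids $u$, all $f_i$ and $g_i$, the ends of the selected gates, and the nodes $z$ of the links it has followed. Once these nodes are deleted, whatever remains of a link other than an unselected gate is attached to the rest of the graph in at most one node. It therefore cannot be used by $q$.

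The clauses are arranged in series, so $q$ traverses in each clause a whole lane with no selected gate. Every conflict has a selected gate, so no two occurrences of these lanes form a conflict. Making them all true satisfies the formula.

Finally, $k\le|\mathcal V|=O(M)$, which gives the bound under ETH. ∎

In particular, unless P = NP, SNDP²SRA has no polynomial-time approximation algorithm with any ratio, since such an algorithm would decide feasibility.

## 8. Conclusion

For digraphs with positive costs, we reduced the worst-case bound for SNDP²SRA from $O^*(4^{(\Delta-3)k})$ to $O^*(1.82^k)$, and to $O^*(3^k)$ when space must be polynomial. Both algorithms rest on the fact that each joint needs protection from bubbles on one side only. Feasibility is NP-complete for bounded degree, and under ETH the exponent cannot be sublinear in $k$.

The algorithms have not been implemented. The subexponential factor in Algorithm 2 is large, and we do not claim that it outperforms the methods of [1] on their test networks. We also do not show that the base 1.82 is optimal. The best base, and the complexity of symmetric networks with at most four neighbours per node, remain open.
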